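# Believing a Wrong Model

Claude

*Autonomous unpublished manuscript*

### Optimal Value Difference Bounds for Latent Models of Partially Observable Environments

## Abstract

The Wasserstein Believer of Avalos et al. (2024) bounds the average difference between the values of a POMDP and those of a latent model. The bound contains belief regularizers that can make it vacuous even when the model is exact. We first reduce the coefficient of every belief loss by a factor $K=1/(1-\gamma)$. We then show that, when rewards are observed, belief losses are unnecessary. If a model with $n$ latent states has on-policy one-step error $\varepsilon$, slightly smoothing its transitions gives value error $O(K^{3/2}\sqrt{\varepsilon\log n})$. This holds however long the episodes are, with no mixing or observability assumption on the environment. More generally, we determine the optimal error, up to universal constants, jointly in $\varepsilon$, $K$, $n$ and the episode length. When rewards are hidden, one reward term remains, and we prove that it cannot be dropped.

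## 1 Introduction

An agent in a *partially observable Markov decision process* (POMDP) evaluates its situation through a *belief* over hidden states. When that belief comes from a learned model, errors enter twice: the model mispredicts the future, and it has already misinterpreted the past. Discounting limits the first effect but does nothing about the second.

Avalos et al. (2024) address this problem when states are accessible during training. Their model quality theorem bounds the average value difference by *local losses*, which measure one-step errors of the model, and *belief losses*. Two of the latter compare the actual hidden state with an independent sample from the belief. They therefore charge the model for uncertainty that no agent could remove.

In this paper, we determine what the local losses guarantee on their own. Our contributions are the following.

- **Model quality.** We divide every belief term of the earlier bound by $K$. We also prove a bound in which all belief losses disappear when rewards are observed. It is uniform in the episode length and only logarithmic in the smallest latent transition probability (Theorem 3.1).
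- **Representation quality.** We obtain an explicit Lipschitz guarantee for the belief representation, without inverse probabilities of histories (Theorem 3.2).
- **Optimality.** Up to a universal constant, no way of turning a latent model into value estimates does better in the worst case (Theorem 5.1).

The main idea is that *predictions* recover from model errors even when *beliefs* do not.

**Other related work.** Local losses originate in fully observable RL (Gelada et al., 2019; see also Delgrange et al., 2025). Approximate information states (Subramanian et al., 2022) give value bounds once predictions from histories are accurate. We derive that accuracy from state-level losses.

For approximate belief updates, McAllester & Singh (1999) prove one value bound that grows linearly with time and one that is polynomial in an inverse mixing rate. The term linear in the episode length in Theorem 3.1(a) is of the first kind, and we do not claim it as a new idea. Cai et al. (2024) give finite-horizon learning guarantees with privileged states.

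Recent time-uniform bounds for misspecified filters (Demirci et al., 2025; Zolnouri & Cayci, 2026; González et al., 2026) divide a uniform model error by a contraction gap. They control the beliefs themselves and are preferable for rapidly mixing systems. However, they become vacuous once the gap is as small as the error. Our bounds cover that regime and need only on-policy errors.

Predictions are known to recover from a wrong *initial* belief without mixing (Clark et al., 1999; Chigansky & Liptser, 2006; Sharan et al., 2018). Our smoothing is the fixed-share device of Herbster & Warmuth (1998), which Koolen & van Erven (2010) apply to hidden Markov models. Its usual log-loss analysis pays $\log(n/\varepsilon)$ per error. We obtain the optimal $\log n$ through a multiscale argument that allows errors to depend on the hidden trajectory.

## 2 Background

### 2.1 Discrepancies and Averages

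We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. This is the Wasserstein distance for the discrete metric. For a bounded random sequence, let
$$\langle x_t\rangle=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,x_t .$$
This average is subadditive and invariant under time shifts. Logarithms are natural unless a base is shown.

### 2.2 Decision Making under Partial Observability

The environment has standard Borel spaces $\mathcal S,\mathcal A,\Omega$ of states, actions and observations, and kernels $\mathbf P(s'\mid s,a)$ and $\mathcal O(o'\mid s',a)$. Rewards $\mathcal R(s,a)$ are normalized to $[0,1]$. The discount is $\gamma\in[0,1)$, and $K=1/(1-\gamma)$.

A policy $\pi$ is any measurable map from histories $h_t=(a_{0:t-1},o_{1:t})$ to distributions over actions. Its value is
$$V(h_t)=\mathbb E\Big[\sum_{j\ge0}\gamma^j\mathcal R(s_{t+j},a_{t+j})\Bigm| h_t\Big].$$

**Episodes.** We start the interaction in the reset state $s_I$. This state always emits $o^\star$, no other state does, and $o_0=o^\star$. Times with $o_t=o^\star$ are *reset times*. We let $T\in\mathbb N\cup\{\infty\}$ be any bound on the episode length under $\pi$: almost surely, each interval $(t-T,t]$ contains a reset time. The choice $T=\infty$ is always allowed.

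Suppose that $\pi$ depends only on the current episode and that episodes have finite mean length. By the renewal-reward theorem, $\langle\cdot\rangle$ is then the expectation under the stationary history distribution used by Avalos et al. Our upper bounds need neither condition.

### 2.3 Latent Space Modeling

A *latent POMDP* has a set of $n$ states, kernels $\bar{\mathbf P}(z'\mid z,a)$ and $\bar{\mathcal O}(o'\mid z')$, and rewards $\bar{\mathcal R}(z,a)\in[0,1]$. Finiteness corresponds to the zero-temperature limit in which the earlier guarantees are proved. An embedding $\phi$ links the two models, and we write $z_t=\phi(s_t,o_t)$. The latent reset state $z_I=\phi(s_I,o^\star)$ always emits $o^\star$, and no other latent state does.

The exact latent belief $q(h)$ starts at $\delta_{z_I}$ and follows Bayes' rule:
$$q(hao)(z')\ \propto\ \bar{\mathcal O}(o\mid z')\sum_z q(h)(z)\,\bar{\mathbf P}(z'\mid z,a).$$
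Densities are taken with respect to $\sum_z\bar{\mathcal O}(\cdot\mid z)$. If the normalizer vanishes, we set the belief to $\delta_{z_I}$. In particular, $q(h_t)=\delta_{z_t}$ at reset times.

Let $\bar V(z,h)$ be the latent value of running $\pi$ from hidden state $z$ and history $h$, a history-state value in the sense of Baisero & Amato (2022). Put $\bar V(h)=\mathbb E_{z\sim q(h)}\bar V(z,h)$. We study
$$\mathrm{Err}=\big\langle|V(h_t)-\bar V(h_t)|\big\rangle .$$
Finally, $\varphi^*(h)$ denotes the output of an arbitrary measurable *belief encoder*. Latent policies $\pi(h)=\bar\pi(\varphi^*(h))$ are a special case of our policies.

## 3 Losses and Theoretical Guarantees

**Local losses.** Let $Q(\cdot\mid s,a)$ be the real law of the next pair $(\phi(s',o'),o')$. Let $\bar Q(\cdot\mid z,a)$ be the latent law of $(z',o')$. Define
$$L_{\mathcal R}=\big\langle|\mathcal R(s_t,a_t)-\bar{\mathcal R}(z_t,a_t)|\big\rangle,\qquad L=\big\langle d_{TV}\big(Q(\cdot\mid s_t,a_t),\bar Q(\cdot\mid z_t,a_t)\big)\big\rangle .$$

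*Remark 1.* Avalos et al. use a transition loss $L_{\mathbf P}$ and an observation loss $L_{\mathcal O}$. We have $L\le L_{\mathbf P}+L_{\mathcal O}$ whenever $z'$ is determined by $s'$: replace first the observation kernel and then the law of $z'$. This covers embeddings that ignore the observation. It also covers the equivalent refined POMDP on which their model is trained, whose states include the observation. Our comparisons refer to these cases. Otherwise, $L_{\mathcal O}$ compares only marginal laws and need not control $L$.

**Belief losses.** As in the earlier work, let
$$L_{\bar\tau}=\big\langle d_{TV}(q(h_t),\varphi^*(h_t))\big\rangle,\qquad L^\varphi_{\bar{\mathcal R}}=\big\langle\mathbb E_{z\sim\varphi^*(h_t)}|\bar{\mathcal R}(z_t,a_t)-\bar{\mathcal R}(z,a_t)|\big\rangle,$$
$$L^\varphi_{\bar{\mathbf P}}=\big\langle\mathbb E_{z\sim\varphi^*(h_t)}\,d_{TV}\big(\bar{\mathbf P}(\cdot\mid z_t,a_t),\bar{\mathbf P}(\cdot\mid z,a_t)\big)\big\rangle .$$
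In this notation, the model quality theorem of Avalos et al. reads
$$\mathrm{Err}\le KL_{\mathcal R}+\gamma K^2(L_{\mathbf P}+L_{\mathcal O})+K\big(L^\varphi_{\bar{\mathcal R}}+\gamma KL^\varphi_{\bar{\mathbf P}}+KL_{\bar\tau}\big).\tag{1}$$

Consider a fair bit drawn at the start of a long episode and never revealed. Even with an exact model and an exact encoder, $L^\varphi_{\bar{\mathbf P}}$ approaches $1/2$. For $\gamma>2/3$, Eq. (1) is then worse than the trivial bound $K$.

**Rewards and transitions.** We say that rewards are *observed* if there is $r:\mathcal A\times\Omega\to[0,1]$ such that $\mathcal R$ and $\bar{\mathcal R}$ are the means of $r(a,o')$ under $Q$ and $\bar Q$. This is the case when the reward is included in the observation. We then set $C=0$. Otherwise, we set
$$C=\big\langle\big|\mathbb E[\mathcal R(s_t,a_t)\mid h_t]-\bar r(h_t)\big|\big\rangle,\qquad \bar r(h)=\mathbb E_{z\sim q(h),\,a\sim\pi(h)}\bar{\mathcal R}(z,a).$$
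The triangle inequality gives $C\le L_{\mathcal R}+L^\varphi_{\bar{\mathcal R}}+L_{\bar\tau}$.

We also write $\beta=\inf_{z,a,z'}\bar{\mathbf P}(z'\mid z,a)$. This number depends only on the learned model, and it is positive for Bernoulli or softmax transitions with bounded logits.

**Value difference bounds.** Fix $\varepsilon\in(0,1]$ with $\varepsilon\ge L$, and put
$$\ell=\min\{T,\lceil1/\varepsilon\rceil\},\qquad \Lambda=\log\Big(4+\frac4{\ell\min\{\beta,\varepsilon\}}\Big),\qquad B=3K^2\varepsilon+16K^{3/2}\varepsilon\sqrt{\ell\Lambda}.$$
We read $\Lambda=\infty$ if $\beta=0$, and $TL=\infty$ if $T=\infty$.

**Theorem 3.1 (Model quality).** *For every environment, latent model, encoder and policy:*

*(a)* $\quad\mathrm{Err}\le KL_{\mathcal R}+\gamma K^2L+\min\big\{L^\varphi_{\bar{\mathcal R}}+\gamma KL^\varphi_{\bar{\mathbf P}}+KL_{\bar\tau},\ 2KTL\big\}$.

*(b)* $\quad\mathrm{Err}\le KC+B$. *In particular, for every episode length,*
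$$\mathrm{Err}\le KC+24\,K^{3/2}\sqrt{\varepsilon\log(8+4\varepsilon/\beta)}.\tag{2}$$

**Theorem 3.2 (Representation quality).** *Let $\mathcal A$ be finite. Let $\bar\pi^\star$ be an optimal stationary policy of the latent belief MDP, executed as $\pi(h)=\bar\pi^\star(\varphi^*(h))$. There is a function $e\ge0$ such that, for all histories $h,h'$,*
$$|V(h)-V(h')|\le K\,d_{TV}\big(\varphi^*(h),\varphi^*(h')\big)+e(h)+e(h'),$$
*and $\langle e(h_t)\rangle\le KC+3B+5K^2L_{\bar\tau}$.*

Theorem 3.1(a) divides all three belief terms of Eq. (1) by $K$, and it gives zero in the hidden-bit example. Part (b) removes the transition regularizer, and with observed rewards it removes every belief loss. In that case, Eq. (2) stays nontrivial for $\beta$ as small as $\exp(-c/(K\varepsilon))$, where $c>0$ is universal and $K\varepsilon$ is small.

The earlier representation theorem has an unspecified Lipschitz constant, an additive slack, and factors inversely proportional to the probabilities of the two histories. Theorem 3.2 has none of these, so it also applies to continuous observations. The proofs are in Appendix C.

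## 4 Recovering from Wrong Beliefs

Let $D_k(h_t)$ be the total variation distance between the real and latent predictions of $h_{t+k}$ given $h_t$, where the latent prediction starts from $q(h_t)$. Theorems 3.1(b) and 3.2 rest on the following result.

**Theorem 4.1 (Prediction quality).** *For every $k\ge1$,*
$$\langle D_k(h_t)\rangle\le3k\varepsilon+16\,\varepsilon\sqrt{k\ell\Lambda}.$$

The proof (Appendix B) couples the environment with the model so that they disagree at rate $L$. After a disagreement, the belief may give no weight to the actual latent state. Nevertheless, $j$ steps later it contains the correctly restarted belief as a mixture component, and the inverse weight of that component has mean at most $1+1/(\beta j)$. Summing prediction errors over dyadic ranges of $j$ then costs $\log(4+4/(\beta\ell))$ instead of $\log(1/\beta)$.

**Smoothing.** Any model can be given a positive $\beta$ by replacing its transitions with
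$$(1-\varepsilon)\,\bar{\mathbf P}(z'\mid z,a)+\varepsilon/n .$$
Observed rewards are recomputed under this kernel. The smoothed model has loss at most $2\varepsilon$ and $\beta\ge\varepsilon/n$. With observed rewards and $n\ge2$, Eq. (2) therefore gives $\mathrm{Err}=O(K^{3/2}\sqrt{\varepsilon\log n})$.

## 5 Optimality

**Theorem 5.1 (Optimal rate).** *There are universal constants $c_1,c_2>0$ with the following property. Let $\gamma\ge1/2$, $n\ge5$, $T\ge4K$ and $\varepsilon\in(0,1]$. Put $\ell=\min\{T,\lceil1/\varepsilon\rceil\}$ and*
$$\Psi=K\varepsilon\ell\,\min\Bigg\{1,\sqrt{\frac K\ell\log\frac n{\varepsilon\ell}}\Bigg\}.$$

*(a) If rewards are observed and $L\le\varepsilon$, the smoothed model satisfies $\mathrm{Err}\le c_2\Psi$.*

*(b) There are a latent model with at most $n$ states, a policy, and a finite family of environments with observed rewards, episode length at most $T$ and $L\le\varepsilon$, such that the following holds. Every function $\hat V$ of the history of the current episode satisfies $\langle|V(h_t)-\hat V(h_t)|\rangle\ge c_1\Psi$ in at least one of these environments.*

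The function $\hat V$ may depend arbitrarily on the model and the policy, so (b) covers every belief encoder and value head built from them. Up to logarithms, and for $K\varepsilon\le1$, the optimal error is $K^2\varepsilon$ when $T$ is of order $K$. It then grows as $\sqrt T$, and it stops growing at $T=1/\varepsilon$.

**Proposition 5.2.** *In the same parameter range:*

*(i) with observed rewards, a model with $\beta=0$ and $L\le\varepsilon$ can have $\mathrm{Err}=\Omega(K\varepsilon\ell)$;*

*(ii) with hidden rewards, the lower bound of Theorem 5.1(b) holds with $K\varepsilon\ell$ in place of $\Psi$, even when $L_{\mathcal R}=0$.*

For $T=\infty$, both errors are $\Omega(K)$ however small $\varepsilon$ is. Hence neither the dependence on $\beta$ nor the term $C$ can be deleted from Eq. (2). The proofs are in Appendix D.

## 6 Conclusion

With observed rewards, local losses and a small amount of smoothing suffice to certify the values of a latent POMDP over arbitrarily long histories. The resulting rate is optimal in the loss, the discount, the latent size and the episode length.

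**Future work.** Our guarantees concern the policy under which the losses are measured. Extending them to policy improvement requires an account of exploration. We also leave open the optimal coefficient of $L_{\bar\tau}$ in Theorem 3.2 and the exact rate when $\beta$ is much larger than $\varepsilon$.

# Appendix

## A Coupling the Two Models

For a history $h$ of length $t$ and a belief $b$, let $\bar{\mathbb P}_{b,h}$ be the law of the latent process that runs $\pi$ from $h_t=h$ and $z_t\sim b$. Write $M_h=\bar{\mathbb P}_{q(h),h}$. We use two standard facts.

- **(F1)** The law $\bar{\mathbb P}_{b,h}$ is linear in $b$. Hence $q(h)\ge wb$ implies $M_h\ge w\bar{\mathbb P}_{b,h}$.
- **(F2)** Under $\bar{\mathbb P}_{b,h}$, given a later history $h'$, the continuation has law $\bar{\mathbb P}_{b',h'}$, where $b'$ is the Bayes update of $b$ along the additional steps. Under $M_h$, this law is $M_{h'}$.

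**Lemma A.1 (Shadows).** *On an extension of the real probability space, there are a filtration $(\mathcal F_t)$ to which $(s_t,h_t)$ is adapted and events $F_t\in\mathcal F_t$, called faults, with $\langle\mathbf 1_{F_t}\rangle=L$. For every time $\sigma$, there is also a process $(z^\sigma_t,h^\sigma_t,a^\sigma_t)_{t\ge\sigma}$, called the $\sigma$-shadow, such that:*

1. *given $\mathcal F_\sigma$, its law is $\bar{\mathbb P}_{\delta_{z_\sigma},h_\sigma}$;*
2. *it equals $(z_t,h_t,a_t)$ at time $t$ if no fault occurs in $(\sigma,t]$.*

*The same holds for bounded stopping times $\sigma$.*

*Proof.* After drawing $a_t$, draw from a maximal coupling of $Q(\cdot\mid s_t,a_t)$ and $\bar Q(\cdot\mid z_t,a_t)$. Such couplings can be chosen measurably on standard Borel spaces. Take the first component as $(z_{t+1},o_{t+1})$, and draw $s_{t+1}$ from its conditional law given that pair and $(s_t,a_t)$. This preserves the law of the real process.

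Let $F_{t+1}$ be the event that the two components differ, with $F_t=\emptyset$ for $t\le0$. Let $\mathcal F_t$ record all draws made before $a_t$.

The $\sigma$-shadow uses the real actions and the second components, up to and including the first fault after $\sigma$. It then continues in the latent model with fresh randomness. Each of its steps has the required conditional law. For a stopping time, condition on its value. ∎

## B Proof of Theorem 4.1: Prediction Quality

Fix $k$, and assume $\beta>0$, since the claim is otherwise trivial. We proceed in three steps:

1. express $D_k$ through a test that is centered under the model;
2. bound the cumulative test score after an arbitrary restart of the hidden state;
3. cut the real trajectory at its faults.

### B.1 Testing the Predictions

Using jointly measurable densities of the two prediction kernels, choose a measurable $\{0,1\}$-valued function $f$ on histories that attains their total variation distance. Set
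$$X_t=f(h_{t+k})-\mathbb E_{M_{h_t}}f(h_{t+k}).$$
Then $|X_t|\le1$, and $\mathbb E X_t=\mathbb E D_k(h_t)$ in the real process. We write $X^\sigma_t$ for the same function evaluated on the $\sigma$-shadow.

**Lemma B.1.** *Let $m\ge k$ and $S=\max_{0\le j\le m}\sum_{i<j}X_{t+i}$. Let $M$ be a mixture of laws $M_h$ over histories of length $t$. If a probability measure $\mu$ satisfies $\mu\le M/w$ with $w\in(0,1]$, then*
$$\mathbb E_\mu S\le\sqrt{km\log(4/w)}.$$
*The same holds with $-X$ in place of $X$.*

*Proof.* Split the indices into $k$ residue classes modulo $k$, and let $S_1,\dots,S_k$ be the maxima of their partial sums. Then $S\le\sum_rS_r$.

By (F2), each class is a martingale difference sequence under $M$. It has at most $2m/k$ terms, each conditionally confined to an interval of length one. Convexity, Doob's $L^2$ inequality and Hoeffding's lemma give, for $\lambda>0$,
$$\mathbb E_Me^{\lambda S}\le\frac1k\sum_r\mathbb E_Me^{\lambda kS_r}\le4\exp\Big(\frac{\lambda^2k^2}8\cdot\frac{2m}k\Big)=4e^{\lambda^2km/4}.$$
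By Jensen's inequality, $\mathbb E_\mu S\le\lambda^{-1}\log(4/w)+\lambda km/4$. Minimize over $\lambda$. ∎

### B.2 The Cost of One Fault

**Lemma B.2 (Recovery).** *Consider $\bar{\mathbb P}_{\delta_z,h}$, for any $z$ and any history $h$ of length $t$. Let $b_j$ be the Bayes update of $\delta_z$ after $j$ steps. Let $w_j$ be the largest $w\in[0,1]$ with $q(h_{t+j})\ge wb_j$. Then, for $j\ge1$,*
$$\mathbb E[1/w_j]\le1+\frac1{\beta j}.$$

*Proof.* Write $q_j=q(h_{t+j})=w_jb_j+(1-w_j)\tilde q$, where $\tilde q$ is a belief. Every transition probability is at least $\beta$. Hence, for each action $a$ with transition matrix $\bar{\mathbf P}_a$,
$$q_j\bar{\mathbf P}_a\ge v_j\,b_j\bar{\mathbf P}_a,\qquad v_j=w_j+\beta(1-w_j)>0.$$
Let $p_q$ and $p_b$ be the densities of the next observation predicted from $q_j$ and $b_j$. Then $p_q\ge v_jp_b$. Wherever $p_b(o)>0$, Bayes' rule gives $w_{j+1}\ge v_j\,p_b(o)/p_q(o)$. The next observation has density $p_b$, and $p_q$ integrates to one, so
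$$\mathbb E[1/w_{j+1}\mid h_{t+j},a_{t+j}]\le1/v_j .$$

Put $Y_j=1/w_j-1$ and $\psi(y)=y/(1+\beta y)$, with $\psi(\infty)=1/\beta$. Since $1/v_j-1=(1-\beta)\psi(Y_j)$, we obtain $\mathbb EY_{j+1}\le\mathbb E\psi(Y_j)$. In particular, $\mathbb EY_1\le1/\beta$. The function $\psi$ is increasing and concave, and it maps $1/(\beta j)$ to $1/(\beta(j+1))$. Induction gives $\mathbb EY_j\le1/(\beta j)$. ∎

**Lemma B.3.** *Under any $\bar{\mathbb P}_{\delta_z,h}$ with $h$ of length $t$,*
$$\mathbb E\max_{0\le j\le\ell}\sum_{i<j}X_{t+i}\ \le\ \Gamma:=k+6\sqrt{k\ell\Lambda}.$$

*Proof.* The first $k$ terms contribute at most $k$. Cover the remaining indices by the intervals $[m,2m)$ with $m\in\{k,2k,4k,\dots\}$ and $m<\ell$.

By (F1) and (F2), the continuation given $h_{t+m}$ has law at most $M_{h_{t+m}}/w_m$. Lemmas B.1 and B.2, together with Jensen's inequality, bound the expected maximal partial sum on $[m,2m)$ by
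$$\sqrt{km\log\big(4+4/(\beta m)\big)}.$$
For each $i\ge0$, at most one $m$ lies in $[2^{-i-1}\ell,2^{-i}\ell)$. Its logarithm is at most $\Lambda+(i+1)\log2\le\Lambda(i+3)/2$. Finally, $\sum_{i\ge0}2^{-i/2}\sqrt{(i+3)/2}<6$. ∎

### B.3 Summing over Faults

Suppose that $\sigma(t)\le t$ and that no fault occurs in $(\sigma(t),t]$. By Lemma A.1, pathwise,
$$X_t\le X_t^{\sigma(t)}+\mathbf 1\{\text{a fault occurs in }(t,t+k]\}.$$
Consequently,
$$\langle D_k(h_t)\rangle\le k\varepsilon+\big\langle X_t^{\sigma(t)}\big\rangle.\tag{3}$$
Partition time into blocks $I=[t_0,t_0+\ell)$. We choose $\sigma(t)$ separately in each block.

**Case 1: $\ell=\lceil1/\varepsilon\rceil$.** Let $\sigma(t)$ be the last fault in $(t_0,t]$, or $t_0$ if there is none. The terms with $\sigma(t)=\sigma$ form an initial partial sum along the $\sigma$-shadow. Whatever its length, that sum is bounded by the maximum in Lemma B.3. Since $F_\sigma\in\mathcal F_\sigma$,
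$$\mathbb E\sum_{t\in I}X_t^{\sigma(t)}\le\Gamma\Big(1+\sum_{t\in I}\mathbb P(F_t)\Big).$$
Thus $\langle X_t^{\sigma(t)}\rangle\le\Gamma(1/\ell+\varepsilon)\le2\Gamma\varepsilon$.

**Case 2: $\ell=T<1/\varepsilon$.** Let $\rho$ be the first reset time in $(t_0-T,t_0]$, which is a stopping time. Let $\zeta$ be the first fault after $\rho$. Set $\sigma(t)=\rho$ for $t<\zeta$, and use the choice of Case 1 for $t\ge\zeta$. Put
$$\nu_I=\sum_{|t-t_0|<T}\mathbb P(F_t).$$

Among the terms with $t\ge\zeta$, a piece starts at $t_0$ only on the event $\{\zeta\le t_0\}\in\mathcal F_{t_0}$. All other pieces start at faults after $t_0$. By Lemma B.3, their total expected contribution is at most $\Gamma\nu_I$.

The remaining contribution is $W=\sum_{t\in I,\,t<\zeta}X^\rho_t$. Compare it with $W'=\sum_{t\in I}X^\rho_t$. Since $q(h_\rho)=\delta_{z_\rho}$, the $\rho$-shadow has conditional law $M_{h_\rho}$. By (F2), its law from time $t_0$ on is a mixture $M$ as in Lemma B.1, and $\mathbb EW'=0$.

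We have $W=W'$ outside the event $A=\{\zeta<t_0+T\}$, whose probability $p$ is at most $\nu_I$. If $p>0$, the law of the shadow from time $t_0$ on, given $A$, is at most $M/p$. For $k\le T$, applying Lemma B.1 with both signs yields
$$\mathbb EW=\mathbb E[(W-W')\mathbf 1_A]\le2p\sqrt{kT\log(4/p)}.$$
For $k>T$, the same inequality follows from $|W-W'|\le T$.

The upper limit of the averages of $\nu_I$ over blocks is at most $2T\varepsilon<2$. The function $p\sqrt{\log(4/p)}$, extended by zero at $p=0$, is increasing and concave on $[0,2]$. Averaging over blocks and dividing by $T$ gives
$$\big\langle X_t^{\sigma(t)}\big\rangle\le2\Gamma\varepsilon+4\varepsilon\sqrt{kT\log\frac2{T\varepsilon}}\le2\Gamma\varepsilon+4\varepsilon\sqrt{k\ell\Lambda}.$$

In both cases, Eq. (3) gives $\langle D_k(h_t)\rangle\le3k\varepsilon+16\varepsilon\sqrt{k\ell\Lambda}$. ∎

## C Value Difference Bounds

### C.1 Proof of Theorem 3.1(a)

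**Part 1: Errors about the future.** Compare the real discounted return from time $t$ with the latent return of the $t$-shadow. Their rewards at time $t+j$ differ by at most
$$|\mathcal R(s_{t+j},a_{t+j})-\bar{\mathcal R}(z_{t+j},a_{t+j})|+\mathbf 1\{\text{a fault occurs in }(t,t+j]\}.$$
Conditioning on $h_t$ and using $\sum_jj\gamma^j=\gamma K^2$, we obtain
$$\big\langle\big|V(h_t)-\mathbb E[\bar V(z_t,h_t)\mid h_t]\big|\big\rangle\le KL_{\mathcal R}+\gamma K^2L.\tag{4}$$

**Part 2: Errors about the past.** Let $d(h_t)=\mathbb E[\bar V(z_t,h_t)\mid h_t]-\bar V(h_t)$. Latent values lie in $[0,K]$, so one Bellman step gives
$$|\bar V(z,h)-\bar V(\tilde z,h)|\le\mathbb E_{a\sim\pi(h)}\Big[|\bar{\mathcal R}(z,a)-\bar{\mathcal R}(\tilde z,a)|+\gamma K\,d_{TV}\big(\bar{\mathbf P}(\cdot\mid z,a),\bar{\mathbf P}(\cdot\mid\tilde z,a)\big)\Big].$$
Take $z=z_t$ and $\tilde z\sim\varphi^*(h_t)$. Replacing $\varphi^*(h_t)$ by $q(h_t)$ changes the mean of $\bar V(\cdot,h_t)$ by at most $K$ times their distance. Therefore
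$$\langle|d(h_t)|\rangle\le L^\varphi_{\bar{\mathcal R}}+\gamma KL^\varphi_{\bar{\mathbf P}}+KL_{\bar\tau}.$$

For finite $T$, consider instead $g(z,h)=\operatorname{sign}(d(h))\,(\bar V(z,h)-\bar V(h))\in[-K,K]$. Its real mean at time $t$ is $\mathbb E|d(h_t)|$. Let $\rho$ be the first reset time in $(t-T,t]$. By (F2), the mean of $g$ on the $\rho$-shadow at time $t$ is zero. The two processes agree at time $t$ unless a fault occurs in $(t-T,t]$. Hence $\langle|d(h_t)|\rangle\le2KTL$.

Adding either estimate to Eq. (4) proves the claim. ∎

### C.2 Proof of Theorem 3.1(b)

We have $\sum_{k\ge1}\gamma^{k-1}k=K^2$ and, by Cauchy–Schwarz, $\sum_{k\ge1}\gamma^{k-1}\sqrt k\le K^{3/2}$. Since $D_k\le1$, Theorem 4.1 and the reverse Fatou lemma give
$$\Big\langle\sum_{k\ge1}\gamma^{k-1}D_k(h_t)\Big\rangle\le B.\tag{5}$$

With observed rewards, the real and latent predictions of $r(a_{t+j},o_{t+j+1})$ differ by at most $D_{j+1}(h_t)$. Thus $\mathrm{Err}\le B$.

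In general, (F2) gives $\bar V(h_t)=\sum_j\gamma^j\,\mathbb E_{M_{h_t}}\bar r(h_{t+j})$. Replacing $M_{h_t}$ by the real conditional law costs at most $\sum_{j\ge1}\gamma^jD_j(h_t)$. Replacing $\bar r(h_{t+j})$ by the real conditional mean reward then costs at most $KC$ on average. Thus $\mathrm{Err}\le KC+B$.

For Eq. (2), take $T=\infty$. Then $1/\varepsilon\le\ell\le2/\varepsilon$ and $\Lambda\le\log(8+4\varepsilon/\beta)$. Since $\mathrm{Err}\le K$, the term $3K^2\varepsilon$ may be replaced by $\min\{K,3K^2\varepsilon\}\le\sqrt{3K^3\varepsilon}$. Finally, $16\sqrt2+\sqrt{3/\log8}<24$. ∎

### C.3 Proof of Theorem 3.2

Let $U(b)$ and $U(b,a)$ be the optimal latent value and action value. Both are suprema of linear functions of $b$ with coefficients in $[0,K]$, so both are $K$-Lipschitz for $d_{TV}$. The first inequality of the theorem therefore holds with
$$e(h)=|V(h)-U(\varphi^*(h))|.$$

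Let $g(h)=U(q(h))-\mathbb E_{a\sim\pi(h)}U(q(h),a)$. The actions played are optimal at $\varphi^*(h)$, so
$$0\le g(h)\le2K\,d_{TV}(q(h),\varphi^*(h)).$$
Telescoping the latent Bellman equation gives
$$G(h_t):=U(q(h_t))-\bar V(h_t)=\mathbb E_{M_{h_t}}\sum_{j\ge0}\gamma^jg(h_{t+j})\in[0,K].$$

Take an independent $J$ with $\mathbb P(J\ge j)=\gamma^j$, and put $Y=\sum_{j\le J}g(h_{t+j})$. Then $G(h_t)=\mathbb E_{M_{h_t}}Y$. Let $\sigma$ be the first index at which the partial sums of the $g(h_{t+j})$ exceed $K$. Pathwise,
$$Y\le\min\{Y,K\}+\mathbf 1\{\sigma\le J\}\sum_{j=\sigma}^Jg(h_{t+j}).$$
Under $M_{h_t}$, by (F2) and the memorylessness of $J$, the last term has mean
$$\mathbb E[\mathbf 1\{\sigma\le J\}\,G(h_{t+\sigma})]\le K\,\mathbb P(Y>K)\le\mathbb E\min\{Y,K\}.$$
Hence $G(h_t)\le2\,\mathbb E_{M_{h_t}}\min\{Y,K\}$. Changing to the real law for each value of $J$ gives
$$G(h_t)\le2\,\mathbb E[Y\mid h_t]+2\sum_{j\ge1}\gamma^jD_j(h_t).$$
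By Eq. (5), $\langle G(h_t)\rangle\le4K^2L_{\bar\tau}+2B$. We conclude that
$$\langle e(h_t)\rangle\le\mathrm{Err}+\langle G(h_t)\rangle+KL_{\bar\tau}\le KC+3B+5K^2L_{\bar\tau}.\qquad∎$$

## D Proofs of Optimality

Throughout, $K\ge2$, $\varepsilon\ell\le2$, and $\log(n/(\varepsilon\ell))\ge\log(5/2)$.

### D.1 Proof of Theorem 5.1(a)

If $\ell<K$, then $\ell=\lceil1/\varepsilon\rceil$ and $\Psi=\Omega(K)$, so the trivial bound suffices. Assume $\ell\ge K$.

Apply Theorem 3.1(b) to the smoothed model with loss bound $\min\{2\varepsilon,1\}$. The corresponding block length lies in $[\ell/2,\ell]$, and the corresponding $\Lambda$ is at most $\log(4+8n/(\varepsilon\ell))$. Hence
$$\mathrm{Err}=O\Big(K^{3/2}\varepsilon\sqrt{\ell\log(n/(\varepsilon\ell))}\Big).$$
We also have $\mathrm{Err}=O(K\varepsilon\ell)$. This is trivial if $\ell=\lceil1/\varepsilon\rceil$. If $\ell=T$, it follows from Theorem 3.1(a), because observed rewards imply $L_{\mathcal R}\le L$. The smaller of the two bounds is $O(\Psi)$. ∎

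### D.2 Proof of Theorem 5.1(b)

We use the testing methods of Le Cam and Assouad (see Yu, 1997).

**Parameters.** Set
$$\kappa=\lceil K\rceil,\quad m=\Big\lfloor\frac{\max\{\ell,4K\}-2}\kappa\Big\rfloor,\quad T_0=m\kappa+2,\quad N=\Big\lceil\frac1{\varepsilon T_0}\Big\rceil,\quad d=\lfloor\log_2(n-1)\rfloor-1.$$
Since $\kappa\le3K/2$, we have
$$2\le m\le\max\{\ell/K,4\},\qquad \ell/2\le T_0\le T,\qquad \frac1{\varepsilon\ell}\le N\le\frac4{\varepsilon\ell}.\tag{6}$$
For the lower bound on $N$, note that $T_0\le\ell$ if $\ell\ge4K$, and that $\varepsilon\ell\ge1$ otherwise. A bias $\eta\in(0,1/2]$ is chosen below.

**Latent model.** The states are $z_I$ and the pairs $(\theta,y)\in\{0,1\}^d\times\{0,1\}$, so there are at most $n$ of them. State $(\theta,y)$ emits $y$, and the reward is $r(a,o')=\mathbf 1\{o'=1\}$. The transitions are as follows.

- From $z_I$, each action $\mathsf{start}_u$, $u\in\{1,\dots,N\}$, leads to $(\mathbf 0,0)$.
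- From $(\theta,y)$, the action $\mathsf{query}_i$, $i\in\{1,\dots,d\}$, keeps $\theta$ and redraws $y\sim\mathrm{Bernoulli}(1/2+\eta\theta_i)$.
- From $(\theta,y)$, the action $\mathsf{hold}$ leaves the state unchanged.
- The action $\mathsf{reset}$, and every remaining state-action pair, leads to $z_I$.

**Environments.** The environment $\mathcal P_{v,\theta}$ is identical to the model, except that $\mathsf{start}_v$ leads from $z_I$ to $(\theta,0)$. The embedding is the identity.

**Policy.** Each episode begins with $\mathsf{start}_u$ for a uniform $u$. It continues with $m$ rounds, each consisting of one query and $\kappa-1$ holds. The queries cycle through the coordinates, and the last action is $\mathsf{reset}$. Episodes have length $T_0$, so $L\le1/(NT_0)\le\varepsilon$. Also, $L_{\mathcal R}=0$.

**Value gap.** Consider a time $t\in\{1,\dots,(m-1)\kappa+1\}$ within an episode. These times make up at least half of the episode. The next query, say of coordinate $i$, is played at a time in $[t,t+\kappa-1]$. Its outcome determines $\kappa$ rewards, each with discount weight at least $\gamma^{2\kappa-2}\ge\gamma^{2K}\ge1/16$.

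All future mean rewards are nondecreasing in the hidden bits. For a fixed history, changing the current $\theta_i$ from $0$ to $1$ therefore raises the value by at least
$$g=K\eta/16.$$
At that history, the errors of any estimate under the two hypotheses sum to at least $g$.

**Testing inequality.** Let $P_0$ and $P_1$ be the laws of $j$ independent Bernoulli variables with means $1/2$ and $1/2+\eta$. Then $\mathbb E_{P_1}[P_1/P_0]=(1+4\eta^2)^j$. If $w\ge1$ and $4\eta^2j\le\log(2w)$, Jensen's inequality gives
$$\sum_x\min\{wP_0(x),P_1(x)\}\ge\mathbb E_{P_1}\frac w{w+P_1/P_0}\ge\frac w{w+e^{4\eta^2j}}\ge\frac13.\tag{7}$$

**Family 1: the hidden vector is unknown.** Fix $v=1$, draw $\theta$ uniformly, and take $\eta^2=\frac14\min\{1,(d\log2)/m\}$.

Condition on $u=1$, which has probability $1/N$, and on all coordinates of $\theta$ except $\theta_i$. The laws of the history under $\theta_i=0$ and $\theta_i=1$ differ only through at most $m/d$ earlier queries. By Eq. (7) with $w=1$, the expected error at time $t$, averaged over the family, is at least $g/(6N)$.

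**Family 2: the mispredicted action is unknown.** Suppose $N\ge2$. Fix $\theta=\mathbf 1$, draw $v$ uniformly, and take $\eta^2=\frac14\min\{1,(\log N)/m\}$.

Given $u$, the hypotheses $v\ne u$ and $v=u$ have probabilities $(N-1)/N$ and $1/N$. The value of later episodes does not depend on $v$. The current value thus depends on $v$ only through the hypothesis, and its two possibilities differ by at least $g$. At most $m$ query outcomes have been seen, and $N\le2(N-1)$. By Eq. (7) with $w=N-1$, the average error at time $t$ is at least $g/(3N)$.

**Combining the families.** Averaging over $t$ and using Eq. (6), each family contains an environment with
$$\big\langle|V(h_t)-\hat V(h_t)|\big\rangle\ge\frac g{12N}\ge\frac{K\eta\,\varepsilon\ell}{768}.\tag{8}$$
Choose the family with the larger $\eta$, or Family 1 if $N=1$. We have $\max\{d\log2,\log N\}=\Omega(\log(nN))$. Together with Eq. (6), this gives
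$$\eta=\Omega\Bigg(\min\Bigg\{1,\sqrt{\frac K\ell\log\frac n{\varepsilon\ell}}\Bigg\}\Bigg),$$
so the right-hand side of Eq. (8) is $\Omega(\Psi)$. ∎

### D.3 Proof of Proposition 5.2

Use the construction of Appendix D.2 with $\eta=1/2$.

(i) The unsmoothed model has $\beta=0$ and believes $\theta=\mathbf 0$ throughout every episode. In $\mathcal P_{1,\mathbf 1}$, whenever $u=1$, it underestimates the value by at least $K/32$ during at least half of the episode. Hence $\mathrm{Err}\ge K/(64N)\ge K\varepsilon\ell/256$.

(ii) Keep the transitions and the reward functions, but let all states other than $z_I$ emit the same observation. The history then carries no information about $\theta$. The argument for Family 1 applies with $j=0$, and Eq. (8) holds with $\eta=1/2$. ∎
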